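# Exact uniform convergence rates for regressions in the competing risks model, without truncation of time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kernel estimator of incident regression functions for dependent competing risks, when censoring depends on the covariates. We find the exact almost sure size of its maximal deviation, constant included, uniformly in the bandwidth. The time axis need not be truncated if the inverse censoring weights satisfy a uniform second moment condition. Over Hölder classes of order at most two we also obtain the exact minimax constant for the uniform norm.

**Keywords:** *Competing risks, conditional product-limit estimator, law of the logarithm, whole line convergence, minimax constant.*

**AMS Subject Classification:** *62N02; 62G08, 62G20, 60F15*

## 1 Introduction

Competing risks describe a unit that can fail from several causes, of which only the first to act is recorded (see Andersen et al., 1993). When the causes are dependent, the laws of the latent failure times are not identifiable (Tsiatis, 1975), and inference bears on cause specific quantities. We ask how accurately these can be estimated, uniformly in a covariate.

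Let $X\in[0,\infty)$ be the failure time, $\eta\in\{1,\dots,m\}$ its cause, and $Z\in\mathbb R^d$ a covariate with density $f$. Given $Z=z$, the censoring time $C$ is independent of $(X,\eta)$ and has survival function $\bar G(\cdot|z)$. We observe $n$ independent copies of $(Y,\xi,Z)$, where $Y=\min(X,C)$ and $\xi=\eta I(X\le C)$. For a fixed cause $j$ and a bounded function $\psi$, put
$$r(t|z)=\mathbb E[\psi(X)I(X\le t,\eta=j)\mid Z=z],\qquad 0\le t\le\infty .$$
The incident regression function is $r_j(z)=r(\infty|z)$, and $\psi\equiv1$ gives the cumulative incidence function.

Bordes and Gneyou (2011) estimate $r$ by a kernel average $\hat r_{n,h}$, weighted by the inverse of Beran's (1981) estimator of $\bar G$. They stop at times $\tau_z$ where the probability of being at risk is bounded away from zero. On a compact set $\Delta$, their Theorem 3.2 bounds the uniform error in $r(\tau_z|z)$ almost surely by $O((|\log h|/nh^d)^{1/2})$ plus a bias term. It gives no constant and no lower bound, and it does not reach $r_j$ itself.

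A similar restriction on time appears in Dabrowska (1989), in the linear representation of Du and Akritas (2002), and in the finite sample bounds of Ausset et al. (2022). Bladt and Furrer (2023) also work on compact time intervals, and explain that kernel weights disrupt the martingale arguments used on the maximal interval. Without covariates, whole line results are due to Ying (1989), under the condition $\mathbb E[1/\bar G(X)]<\infty$, and to Chen and Lo (1997).

For uncensored data, exact constants were found by Einmahl and Mason (2000), Deheuvels and Mason (2004) and Varron and Van Keilegom (2011). The closest work with censoring is Maillot and Viallon (2009). They prove an exact law, uniform in the bandwidth, for an estimator built on the marginal Kaplan–Meier curve. They require $C$ to be independent of $(X,Z)$, and their support conditions make the inverse censoring weights bounded.

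Here censoring depends on $Z$ and the weights may be unbounded. A special case of Theorem 3.1 is that, almost surely and uniformly in $h$,
$$\Big(\frac{nh^d}{2\log h^{-d}}\Big)^{1/2}\sup_{0\le t\le\infty,\ z\in\Delta}|\hat r_{n,h}(t|z)-r_h(t|z)|\longrightarrow\|K\|_2\sup_{t,z}\frac{\sigma(t,z)}{\sqrt{f(z)}}.\tag{1.1}$$
The kernel $K$, the deterministic centering $r_h$ and the variance $\sigma^2$ are defined in Section 2. Theorem 3.2 adds the bias. Section 4 shows that the same variance determines the best constant attainable by any estimator.

## 2 Definitions and estimators

Throughout, $\psi$ is measurable with $|\psi|\le1$, and the conditional laws of $C$ have no atom in $[0,\infty)$. For a law $Q$ of $(Y,\xi)$ write $Qg=\int g\,dQ$ and
$$Q^k(ds)=Q(Y\in ds,\xi=k),\qquad R_Q(s)=Q(Y\ge s),\qquad d\Lambda_Q^k=dQ^k/R_Q .$$
Sums over $k$ run from $1$ to $m$. Put $\Lambda_Q=\sum_k\Lambda^k_Q$ and define the product integrals
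$$S_Q(s)=\prod_{[0,s]}(1-d\Lambda_Q),\qquad G_Q(s)=\prod_{[0,s]}(1-d\Lambda^0_Q).$$
Their left limits are $S_Q^-$ and $G_Q^-$. We consider only laws for which $Q^0$ shares no atom with $Q^1,\dots,Q^m$. Then $Q(Y>s)=S_Q(s)G_Q(s)$. Set
$$\Phi_t(Q)=\int_{[0,t]}\frac{\psi}{G_Q^-}\,dQ^j=\int_{[0,t]}\psi S_Q^-\,d\Lambda_Q^j .$$

Let $P_z$ be the law of $(Y,\xi)$ given $Z=z$. The subscript $P_z$ is shortened to $z$. We have $G_z=\bar G(\cdot|z)$ where $R_z>0$. Moreover $\Phi_t(P_z)=r(t|z)$ if $R_z(t)>0$, and for all $t$ if $\bar G(X|z)>0$ a.s. given $Z=z$.

Let $\mathbb P$ and $\mathbb P_n$ be the true and empirical laws of $(Y,\xi,Z)$, and let $w=w_{z,h}=K((z-Z)/h)$. Define
$$P_{z,h}\,g=\frac{\mathbb P(wg)}{\mathbb Pw},\qquad \hat P_{z,h}\,g=\frac{\mathbb P_n(wg)}{\mathbb P_nw},$$
$$r_h(t|z)=\Phi_t(P_{z,h}),\qquad \hat r_{n,h}(t|z)=\Phi_t(\hat P_{z,h}).$$
Thus $P_{z,h}=\int P_u\,\pi_{z,h}(du)$, where $\pi_{z,h}$ has density proportional to $K((z-u)/h)f(u)$. Almost surely no censored observation is tied, so $\hat r_{n,h}(\tau_z|z)$ is the estimator of Bordes and Gneyou.

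Now let $P$ be a law with $P^0$ atomless, and fix $t$. With $0/0=0$, put
$$\mu_P(s)=\frac{\Phi_t(P)-\Phi_{s\wedge t}(P)}{S_P(s)},\qquad e_{P,k}(s)=\psi(s)I(s\le t,k=j)-\mu_P(s).$$
Then $|\mu_P|\le1$, $\mu_P(0^-)=\Phi_t(P)$, and on $\{R_P>0\}$
$$d\mu_P=-\sum_ke_{P,k}\,d\Lambda_P^k.\tag{2.1}$$
For $R_P(a)>0$ and bounded functions $b=(b_1,\dots,b_m)$, define
$$\mathcal I_P^a[b](y,x)=\sum_k\Big\{b_k(y)I(y\le a,x=k)-\int_{[0,a\wedge y]}b_k\,d\Lambda_P^k\Big\}.$$
This is a counting process martingale integral (Andersen et al., 1993). It has mean zero under $P$, and
$$P(\mathcal I_P^a[b])^2=\sum_k\int_{[0,a]}b_k^2\,dP^k-\sum_{s\le a}R_P(s)\Big(\sum_kb_k(s)\Lambda_P^k\{s\}\Big)^2.\tag{2.2}$$

Take $P=P_z$ and let $V(s)=\int_{[0,s\wedge t]}\psi^2G_z^{-1}dP_z^j+S_z(s)\mu_z(s)^2$, with $V(0^-)=\Phi_t(P_z)^2$. By (2.1) and the product rule, $dV=S_z^-\{\sum_ke_{z,k}^2d\Lambda_z^k-(\mu_z-\mu_z^-)^2\}$. So (2.2) with $b=e_z/G_z$ equals $\int_{[0,a]}dV/G_z$. We define
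$$\sigma^2(t,z)=\int_{\{R_z>0\}}\frac{dV}{G_z}.$$
This is the conditional form of the variance of a Kaplan–Meier integral (see Akritas, 2000). Under the assumptions below, integration by parts gives
$$\sigma^2(t,z)=\mathbb E\Big[\frac{\psi^2(X)I(X\le t,\eta=j)}{\bar G(X|z)}\,\Big|\,Z=z\Big]-r(t|z)^2-\int_0^tS_z\mu_z^2\,d\Big(\frac1{G_z}\Big).$$
The first two terms form the variance of Maillot and Viallon (2009), so $\sigma^2$ never exceeds it.

Finally, we measure the effect of censoring in the tail by
$$q_P(u)=\max\{s:R_P(s)\ge u\},\qquad T_P(u_1,u_2)=\int_{u_1}^{u_2}G_P(q_P(u))^{-2}du .$$
If $U$ is uniform, $q_P(U)$ has the law of $Y$ under $P$. Hence $T_P(0,1)=P\,G_P(Y)^{-2}$. A direct computation gives
$$\mathbb E[\bar G(Y|z)^{-2}\mid X,Z=z]=2/\bar G(X|z)-1,\tag{2.3}$$
so $T_z(0,1)<\infty$ is Ying's condition at $z$.

## 3 Exact rates of strong uniform consistency

Let $\mathcal A$ be the class of functions $\psi(y)^iI(y\in B,x=k)$, with $i\in\{0,1,2\}$, $B$ an interval and $0\le k\le m$. For a signed measure $\rho$, put $\|\rho\|=\sup_{g\in\mathcal A}|\rho g|$.

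A class bounded by $b$ is of *VC type* if its $L^2(Q)$ covering numbers at radius $\theta b$ are bounded by a fixed polynomial in $1/\theta$, uniformly in $Q$. The class $\mathcal A$ is of VC type, and sums, products and absolute values preserve the property.

Let $\Gamma\subset[0,\infty]\times\Delta$. We use the following assumptions.

**A1.** $\Delta$ is compact and is the closure of its nonempty interior. The density $f$ is bounded, and is continuous and positive on an open set $\mathcal U\supset\Delta$.

**A2.** The map $z\mapsto P_z$ is continuous on $\mathcal U$ for $\|\cdot\|$.

**A3.** $K$ is a bounded probability density, and $\{K((z-\cdot)/h):z\in\mathbb R^d,h>0\}$ is of VC type.

**A4.** The bandwidth ranges over $\mathcal H_n=[h_n',h_n'']$, where $n(h_n')^d/\log n\to\infty$ and $\log(1/h_n'')/\log\log n\to\infty$.

**A5.** One of the following holds.

(a) $\inf_{(t,z)\in\Gamma}R_z(t)>0$.

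(b) $h_n''\le n^{-c}$ for some $c>0$, and for every $p>0$
$$\lim_{\gamma\to0}\ \limsup_{h\to0}\ \sup_{z\in\Delta}T_{P_{z,h}}(h^p,\gamma)=0.\tag{3.1}$$

When $\psi$ has bounded variation, A2 only asks that $P_z(Y\le t,\xi=k)$ be continuous in $z$, uniformly in $t$. Assumption A3 includes the kernels of Bordes and Gneyou (see Giné and Guillou, 2002). Case A5(a) is the truncated setting, while A5(b) puts no restriction on $\Gamma$.

Condition (3.1) is a uniform version of Ying's condition. For example, suppose that $\inf_\Delta R_z(t_0)>0$ and that $\mathbb P(\xi=0|Y,Z)\le p_0<1/2$ on $\{Y>t_0\}$. The last inequality passes to the mixtures $P=P_{z,h}$. It gives $G_P\ge cR_P^{p_0}$ for small $h$, whence $T_P(0,\gamma)=O(\gamma^{1-2p_0})$. Lemma 3.5 shows that the next assumption is also sufficient.

**A6.** For $u\in\mathcal U$, the law of $X$ given $Z=u$ is atomless. There are $A>0$ and $\alpha_0,\alpha_1\in(0,1]$ such that, as measures,
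$$\Lambda_u^k\le(1+A|u-u'|^{\alpha_{k\wedge1}})\Lambda_{u'}^k,\qquad u,u'\in\mathcal U,\quad 0\le k\le m.$$
For some finite function $\chi$ on $(0,1]$ with $\chi(0^+)=0$,
$$\sup_{u\in\mathcal U}\mathbb E[\bar G(X|u)^{-1}I(\bar G(X|u)\le x)\mid Z=u]\le\chi(x).$$

We write $\lambda=\log(h^{-d})$ and $\varepsilon=\varepsilon_n(h)=(2\lambda/nh^d)^{1/2}$. By A4, $\varepsilon\to0$ uniformly on $\mathcal H_n$. The sign $\lesssim$ means inequality up to a constant that does not depend on $n,h,z,t$.

Let $|u|_B$ be the supremum norm plus the total variation of $u$ on an interval $B$. Writing monotone functions as mixtures of indicators gives
$$\Big|\int_Bu\,d\nu\Big|\le|u|_B\sup\{|\nu(B')|:B'\subset B\text{ an interval}\}.\tag{3.2}$$

To handle the tail we split time according to the size of the risk set, as is usual for ratio type empirical processes (Giné and Koltchinskii, 2006). We then combine the pieces in a sum of squares. Let $\|\rho\|_{P,l}$ be defined like $\|\rho\|$, using only intervals $B\subset\{R_P\le2^{1-l}\}$, and put
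$$N_{P,J}(\rho)=\Big(\sum_{l=1}^J2^l\|\rho\|_{P,l}^2\Big)^{1/2}.$$
The first lemma is deterministic. Its part (i) is a form of the Duhamel equation (Gill and Johansen, 1990).

**Lemma 3.1** *Let $P,Q$ be laws with $P^0$ atomless, and let $\rho=Q-P$.*

*(i) If $R_P(a)R_Q(a)>0$, then $\mathcal R_a:=\Phi_t(Q)-\Phi_t(P)-\rho\,\mathcal I_P^a[e_P/G_Q^-]$ satisfies $|\mathcal R_a|\le2S_Q(a)I(t>a)$.*

*There is $c_0>0$ such that the following hold if $N=N_{P,J}(\rho)\le c_02^{-J/2}$. All constants depend only on $m$.*

*(ii) On $[0,q_P(2^{-J})]$ we have $R_Q\ge R_P/2$. For every point $s$ and subinterval $B$ of this interval, $i\in\{0,1\}$ and $0\le k\le m$,*
$$\Big|\log\frac{G_Q(s)}{G_P(s)}\Big|+\Big|\int_B\psi^i\,d(\Lambda_Q^k-\Lambda_P^k)\Big|\lesssim2^{J/2}N.$$

*(iii) If $a\le q_P(2^{-J})$ and $\max\{P(Y>a),2^{-J}\}\le\gamma\le1$, then*
$$|\mathcal R_a|\lesssim T_P(2^{-J-1},\gamma)^{1/2}(N+2^{-J/2}).$$

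**Proof.** By (2.1) and the product rule,
$$d(S_Q\mu_P)+\psi I(\cdot\le t)S_Q^-\,d\Lambda_Q^j=\sum_k\frac{e_{P,k}}{G_Q^-}R_Q\,d(\Lambda_Q^k-\Lambda_P^k).\tag{3.3}$$
The right side integrates over $[0,a]$ to $\rho\,\mathcal I_P^a[e_P/G_Q^-]$. Hence $\mathcal R_a=\Phi_t(Q)-\Phi_{a\wedge t}(Q)-S_Q(a)\mu_P(a)$, which proves (i).

Put $q_l=q_P(2^{-l})$, $B_1=[0,q_1]$, and $B_l=(q_{l-1},q_l]$ for $l\ge2$. Let $\delta_l=2^l\|\rho\|_{P,l}$. By Cauchy–Schwarz, $\sum_{l\le J}\delta_l\le2^{(J+1)/2}N$.

On $B_l$ we have $2^{-l}\le R_P\le2^{1-l}$ and $|R_Q-R_P|\le(m+1)\|\rho\|_{P,l}$. For small $c_0$ it follows that $1/2\le R_Q/R_P\le2$ there, and that all the hazard measures give $B_l$ bounded mass. Since
$$R_Q\,d(\Lambda_Q^k-\Lambda_P^k)=d\rho^k-(R_Q-R_P)\,d\Lambda_P^k,$$
we get, for intervals $B\subset B_l$,
$$\Big|\int_B\psi^iR_Q\,d(\Lambda_Q^k-\Lambda_P^k)\Big|\lesssim\|\rho\|_{P,l}.\tag{3.4}$$
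By (3.2), the same integral without $R_Q$ is $O(\delta_l)$. In particular the atoms of $\Lambda_Q^0$ in $B_l$ are $O(\delta_l)$, and so is the sum of their squares. Expanding $\log(1-x)$ and summing over $l$ proves (ii).

For (iii), let $a_l=2^{-l/2}/G_P(q_l)$. By monotonicity, $a_l^2\le2T_P(2^{-l-1},2^{-l})$. By (2.1) we have $|\mu_P|_{B_l}\lesssim1$, and by (ii) we have $|1/G_Q^-|_{B_l}\lesssim1/G_P(q_l)$. So (3.2) and (3.4) bound the integral of (3.3) over $B_l\cap(a,\infty)$ by a constant times $a_l2^{l/2}\|\rho\|_{P,l}$. This set is empty unless $2^{-l}\le\gamma$. Cauchy–Schwarz now gives
$$|\mathcal R_a-\mathcal R_{q_J}|\lesssim T_P(2^{-J-1},\gamma)^{1/2}N.$$
Finally, $|\mathcal R_{q_J}|\le2Q(Y>q_J)/G_Q(q_J)\lesssim2^{-J/2}a_J$. $\square$

We use three known inequalities. Let $\mathcal G$ be a class with $|g|\le b$ and $\mathbb Pg^2\le\varsigma^2$, and put $W_n=n\sup_{\mathcal G}|(\mathbb P_n-\mathbb P)g|$. The classes to which we apply them have jointly measurable Euclidean parametrizations.

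* **(E1)** For $x\ge1$, with probability at least $1-e^{-x}$, $\max_{n'\le n}W_{n'}\lesssim\mathbb EW_n+\varsigma\sqrt{nx}+bx$ (Talagrand, 1996; Montgomery-Smith, 1993).
* **(E2)** If $\mathcal G$ is of VC type and $\varsigma\le b/2$, then $\mathbb EW_n\lesssim\varsigma\sqrt{n\log(b/\varsigma)}+b\log(b/\varsigma)$ (Giné and Guillou, 2001, Proposition 2.1).
* **(E3)** If $\mathcal G\subset\{Fg:g\in\mathcal A\}$, then $\mathbb EW_n^2\lesssim n\mathbb PF^2$ (van der Vaart and Wellner, 1996, Theorem 2.14.1).

The constant is universal in (E1), and depends only on the VC characteristics in (E2) and (E3).

Consequently, each bounded class $\mathcal G$ of VC type has a constant $c$ such that, for every $\theta>0$, almost surely for large $n$,
$$|(\mathbb P_n-\mathbb P)g|\le c\theta h^d\varepsilon\quad\text{whenever }h\in\mathcal H_n,\ g\in\mathcal G,\ \mathbb Pg^2\le\theta^2h^d.\tag{3.5}$$
To see this, apply (E1) and (E2) with $x=i$ on each block $2^{p-1}<n\le2^p$, $2^{-i-1}<h\le2^{-i}$. By A4, the blocks that occur satisfy $i/\log p\to\infty$. The bounds $e^{-i}$ are therefore summable over them.

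Write $\rho_{z,h}=\hat P_{z,h}-P_{z,h}$, so that
$$\rho_{z,h}\,g=(\mathbb P_n-\mathbb P)[w(g-P_{z,h}g)]/\mathbb P_nw.\tag{3.6}$$
From A1–A3 and (3.5) we obtain, almost surely and uniformly on $\Delta\times\mathcal H_n$,
$$\begin{gathered}\mathbb P_nw=h^d(f(z)+o(1)),\qquad\|P_{z,h}-P_z\|\to0,\\ \sup\{|\rho_{z,h}g|:g\in\mathcal A,\ P_{z,h}g^2\le\theta^2\}\lesssim\theta\varepsilon.\end{gathered}\tag{3.7}$$
The last bound holds for large $n$, with a constant free of $\theta$. In particular $\|\rho_{z,h}\|\lesssim\varepsilon$. The next lemma shows that all the levels together cost no more than the first.

**Lemma 3.2** *Assume A1–A4 and $h_n''\le n^{-c}$. Almost surely for large $n$, $N_{P_{z,h},J}(\rho_{z,h})\lesssim\varepsilon$ for all $z\in\Delta$, $h\in\mathcal H_n$ and $2^J\le\varepsilon^{-2}$.*

**Proof.** Here $\lambda\asymp\log n$. First fix $(z,h)$ and $J$ with $2^J\asymp\varepsilon^{-2}$. Put $P=P_{z,h}$, $N=N_{P,J}$ and $\nu g=\mathbb P_n(wg)/\mathbb Pw$. Since $P(R_P(Y)\le u)\le u$, (E3) gives $\mathbb E\|\nu-P\|_{P,l}^2\lesssim2^{-l}/nh^d$. Thus
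$$\mathbb EN(\nu-P)^2\lesssim J/nh^d\lesssim\varepsilon^2.$$
Moreover, $N(\nu-P)$ is the supremum of $(\mathbb P_n-\mathbb P)g$ over
$$g=\frac w{\mathbb Pw}\sum_{l\le J}x_l2^{l/2}g_l,\qquad\sum_lx_l^2\le1,$$
where $g_l\in\mathcal A$ has its interval in $\{R_P\le2^{1-l}\}$. These functions satisfy
$$|g|\lesssim\frac1{h^d\varepsilon},\qquad\mathbb Pg^2\lesssim h^{-d}\sum_{l,l'}|x_lx_{l'}|2^{-|l-l'|/2}\lesssim h^{-d}.$$
For any fixed $p$, (E1) therefore gives $N(\nu-P)\lesssim\varepsilon$ with probability at least $1-n^{-p}$. The same bound holds for $N(\rho_{z,h})$, because $\hat P_{z,h}=\nu/\nu(1)$, $|\nu(1)-1|\lesssim N(\nu-P)$ and $N(P)\le2$.

By A3, the set $\{w_{z,h}:z\in\Delta,h\in\mathcal H_n\}$ contains an $n^{-3}$-net for $L^1(\mathbb P)$ with $n^{O(1)}$ elements. By Borel–Cantelli, the bound eventually holds on the whole net.

Let $w'$ be a net point for $w$, with associated $h',P',\rho'$. Then $h'\asymp h$ and $\|P-P'\|\lesssim n^{-2}$. By (E1) and (E2), almost surely for large $n$, $\mathbb P_n|w-w'|\lesssim(\log n)/n$ for all such pairs. Hence $\|\rho_{z,h}-\rho'\|\lesssim\varepsilon^2$. Also $\{R_P\le2^{1-l}\}\subset\{R_{P'}\le2^{2-l}\}$ for $l\le J$. Therefore
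$$\|\rho_{z,h}\|_{P,l}\le\|\rho'\|_{P',\max(l-1,1)}+O(\varepsilon^2).$$
It follows that $N(\rho_{z,h})^2\lesssim\varepsilon^2+2^J\varepsilon^4\lesssim\varepsilon^2$. $\square$

Let $\mathcal D_M$ be the class of functions $g(y,x)=\psi(y)u_x(y)+\tilde u_x(y)$ with $|u_x|_{[0,\infty)}\le M$ and $|\tilde u_x|_{[0,\infty)}\le M$ for $0\le x\le m$. By (3.2), $|\rho g|+|\rho g^2|\le c(M)\|\rho\|$ on this class. Put
$$s_z(g)=\|K\|_2\big(\operatorname{Var}_{P_z}g/f(z)\big)^{1/2}.$$
The next lemma adapts the blocking and Poissonization scheme of Einmahl and Mason (2000) to $\mathcal D_M$.

**Lemma 3.3** *Assume A1–A4.*

*(i) Almost surely, $|\rho_{z,h}g|\le\varepsilon(s_z(g)+o(1))$ uniformly in $z\in\Delta$, $h\in\mathcal H_n$ and $g\in\mathcal D_M$.*

*(ii) For any ball $\mathcal B\subset\Delta$ and nonrandom functions $g_z\in\mathcal D_M$, almost surely*
$$\liminf_n\ \inf_{h\in\mathcal H_n}\ \sup_{z\in\mathcal B}\{\rho_{z,h}g_z/\varepsilon-s_z(g_z)\}\ge0.$$

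**Proof.** Fix $\theta>0$. Constants may depend on $M$.

(i) By A2 and compactness, we can partition $[0,\infty)$ into finitely many singletons and intervals $B$, the latter satisfying $\sup_\Delta P_z(Y\in B)\le\theta^2/2$. Form $g^\circ$ by freezing $u_x$ and $\tilde u_x$ at one point of each piece. The variations of each function over the pieces sum to at most $M$. So (3.2) and (3.7) give
$$|\rho_{z,h}(g-g^\circ)|\lesssim\theta\varepsilon,\qquad P_z(g-g^\circ)^2\lesssim\theta^2.$$
Rounding the frozen values to a sufficiently fine grid preserves these bounds and leaves finitely many functions. It therefore suffices to treat one fixed $g$.

For small $\zeta>0$, group $n$ and $h$ into geometric blocks of ratio $1+\zeta$. Replace $h$ by the upper end $h'$ of its block, and $z$ by a point $z'$ of a $\zeta h'$-net of $\Delta$. Translations and dilations act continuously on $K$ in $L^2$. Hence, for small $\zeta$ and large $n$, the change in $w(g-P_{z,h}g)$ has second moment at most $\theta^2h^d$. By (3.5), its effect on (3.6) is $O(\theta\varepsilon)$.

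At a grid point, the summands are bounded and have variance $h'^df(z')^2(s_{z'}(g)^2+o(1))$. Let $\bar n$ be the end of the block of sample sizes. By the maximal form of Bernstein's inequality, the partial sums up to $\bar n$ exceed
$$(2\bar nh'^d\log h'^{-d})^{1/2}f(z')(s_{z'}(g)+\theta)$$
in absolute value with probability at most $2h'^{d(1+\theta')}$, for a fixed $\theta'>0$. The net has $O(h'^{-d})$ points, and by A4 the resulting bounds $O(h'^{d\theta'})$ are summable over the blocks. Apply Borel–Cantelli, then let $\zeta$ and $\theta$ tend to zero.

(ii) Enlarging $M$, we may assume $P_zg_z=0$. By (3.5)–(3.7),
$$\rho_{z,h}g_z=\frac{(\mathbb P_n-\mathbb P)(wg_z)}{h^df(z)}+o(\varepsilon).$$
By (3.2) and (3.5), at a cost $O(\theta\varepsilon)$ we may restrict $h$ to a geometric grid with $O(\log n)$ points, and cut $K$ off outside a large ball. The cut changes $s_z(g_z)$ by $O(\theta)$. For each grid value of $h$, choose at least $ch^{-d}$ points $z\in\mathcal B$ whose kernel windows are disjoint.

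Replace the sample size by a Poisson variable $\Pi$ of mean $n$. The variables
$$U_z=\frac{\sum_{i\le\Pi}(wg_z)(Y_i,\xi_i,Z_i)-n\mathbb P(wg_z)}{nh^df(z)\varepsilon}$$
are then independent. Since $\varepsilon\to0$, the compound Poisson formula gives, for each real $x$ and uniformly in $z,h$,
$$\lambda^{-1}\log\mathbb Ee^{x\lambda U_z}=x^2s_z(g_z)^2/4+o(1).$$
Consider any sequence along which $s_z(g_z)\to s$. If $s\ge\theta$, the Gärtner–Ellis theorem gives
$$\Pr(U_z>s_z(g_z)-\theta)\ge\exp\{-\lambda((1-\theta/s)^2+o(1))\}.$$
If $s<\theta$, this probability tends to one by Chebyshev's inequality. Since $s$ is bounded, the probability is eventually at least $h^{d(1-\theta')}$, uniformly, for some $\theta'>0$.

The probability that no chosen point succeeds is thus at most $\exp(-ch^{-d\theta'})$, which is eventually below $n^{-4}$ by A4. Conditioning on $\Pi=n$ multiplies it by $O(\sqrt n)$. Sum over the grid and over $n$, and let $\theta\to0$. $\square$

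For $\gamma\in(0,1/2)$, define
$$D^\gamma_{t,z}=\mathcal I_z^{a}[e_z/G_z],\qquad a=q_z(\gamma).$$
Since $R_z\ge\gamma$ on $[0,a]$, these functions belong to $\mathcal D_M$ for some $M=M(\gamma)$.

**Lemma 3.4** *Assume A1–A5. On $\Gamma$, $\sigma$ is bounded, $\Phi_t(P_z)=r(t|z)$, and $P_z(D^\gamma_{t,z})^2\to\sigma^2(t,z)$ uniformly as $\gamma\to0$. Almost surely, with $\gamma$ running through a sequence,*
$$\lim_{\gamma\to0}\ \limsup_n\ \sup_{h\in\mathcal H_n}\ \sup_\Gamma\ \varepsilon^{-1}\big|\hat r_{n,h}(t|z)-r_h(t|z)-\rho_{z,h}D^\gamma_{t,z}\big|=0.$$

**Proof.** Put $P=P_{z,h}$, $Q=\hat P_{z,h}$, $a=q_z(\gamma)$ and $D=D^\gamma_{t,z}$. In case (a), $t\le a$ for small $\gamma$, so $P_zD^2=\sigma^2$.

In case (b), fix $u>0$. For small $h$ we have $q_P(u/2)\ge q_z(u)$. Also $G_P(q_z(u))\to G_z(q_z(u))$ by Lemma 3.1(ii). Fatou's lemma gives
$$T_z(0,\gamma)\le2\liminf_{h\to0}T_P(h,\gamma/2),$$
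so $\sup_\Delta T_z(0,\gamma)\to0$. By (2.2), $0\le\sigma^2-P_zD^2\le4T_z(0,\gamma)$. Together with (2.3), this proves the first assertions.

By (3.7), eventually $R_P(a),R_Q(a)\ge\gamma/2$ and $P(Y>a)\le2\gamma$. Thus $\hat D=\mathcal I_P^a[e_P/G_Q^-]$ lies in $\mathcal D_M$, after enlarging $M(\gamma)$. In case (a), Lemma 3.1(i) gives $\hat r_{n,h}-r_h=\rho_{z,h}\hat D$.

In case (b), take the largest $J$ with $2^J\le c_1\varepsilon^{-2}$, for a small constant $c_1$. Lemma 3.2 verifies the hypothesis of Lemma 3.1(iii). Moreover $2^{-J-1}\ge1/n\ge h^p$ for a fixed $p$. Therefore
$$|\hat r_{n,h}-r_h-\rho_{z,h}\hat D|\lesssim\varepsilon\,T_P(h^p,2\gamma)^{1/2},$$
with a constant free of $\gamma$. Lemma 3.3(i) is uniform over $\mathcal D_{2M}$, so it applies to the random function $\hat D-D$. In view of (3.1), it remains to show that $P_z(\hat D-D)^2\to0$ uniformly, for fixed $\gamma$.

We use only that $\|P-P_z\|+\|Q-P_z\|\to0$. Apply Lemma 3.1(ii), with $J$ fixed, to the pairs $(P_z,P)$ and $(P_z,Q)$. Uniformly on $[0,a]$, the differences $G_P-G_z$, $G_Q-G_z$ and $S_P-S_z$ tend to zero, as do the integrals $\int_B\psi^id(\Lambda^k_P-\Lambda^k_z)$.

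Also $\sup_{s\le t}|\Phi_s(P)-\Phi_s(P_z)|\to0$. In case (a), this follows from Lemma 3.1(i) and (3.2). In case (b), part (iii) with cut point $q_z(2^{-J})$ bounds the supremum by $o(1)+O(2^{-J/2})$, for every fixed $J$. It follows that $S_P|\mu_P-\mu_z|\to0$ uniformly on $[0,a]$.

Now write
$$\hat D-D=\mathcal I_P^a\Big[\frac{\mu_z-\mu_P}{G_Q^-}\Big]+\mathcal I_P^a\Big[e_z\Big(\frac1{G_Q^-}-\frac1{G_z}\Big)\Big]+\sum_k\int_{[0,a\wedge y]}\frac{e_{z,k}}{G_z}\,d(\Lambda_z^k-\Lambda_P^k).$$
When all the $b_k$ equal one function $b$, (2.2) is at most $\int_{[0,a]}b^2S_P\,d\Lambda_P$. So the first term tends to zero in $L^2(P)$. The second does too, by (2.2). The third tends to zero uniformly, by (3.2). Finally, $|(P-P_z)(\hat D-D)^2|\le c(M)\|P-P_z\|\to0$. $\square$

We can now state the main result. Put $s(t,z)=\|K\|_2\,\sigma(t,z)/\sqrt{f(z)}$ and $\bar s=\sup_\Gamma s$.

**Theorem 3.1** *Assume A1–A5, and suppose that the projection of $\Gamma$ on $\Delta$ contains a ball. For either sign, almost surely,*
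$$\lim_{n\to\infty}\ \sup_{h\in\mathcal H_n}\Big|\sup_{(t,z)\in\Gamma}\Big\{\pm\frac{\hat r_{n,h}(t|z)-r_h(t|z)}{\varepsilon_n(h)}-s(t,z)\Big\}\Big|=0.\tag{3.8}$$
*Suppose further that the projection is $\Delta$ and that $z\mapsto\sup\{s(t,z):(t,z)\in\Gamma\}$ is lower semicontinuous. This is automatic when $\Gamma=\mathcal T\times\Delta$. Then, almost surely,*
$$\lim_{n\to\infty}\ \sup_{h\in\mathcal H_n}\Big|\frac{\sup_\Gamma|\hat r_{n,h}-r_h|}{\varepsilon_n(h)}-\bar s\Big|=0.\tag{3.9}$$

**Proof.** The upper bound in (3.8) follows from Lemmas 3.4 and 3.3(i). For the lower bound, choose $t_z$ with $(t_z,z)\in\Gamma$ for each $z$ in the ball. Apply Lemma 3.3(ii) to $g_z=\pm D^\gamma_{t_z,z}$, and let $\gamma\to0$ in Lemma 3.4.

Under the further assumption, the projection of $\{(t,z)\in\Gamma:s(t,z)>\bar s-\theta\}$ contains a ball for every $\theta>0$. Applying (3.8) to this set and to $\Gamma$ gives (3.9).

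Finally, let $\Gamma=\mathcal T\times\Delta$. Use the last part of the proof of Lemma 3.4 with $P=Q=P_{z'}$ and $z'\to z$. It gives $\sigma^2(t,z')\ge P_{z'}\hat D^2\to P_z(D^\gamma_{t,z})^2$. Letting $\gamma\to0$ shows that each $s(t,\cdot)$ is lower semicontinuous, and hence so is their supremum. $\square$

The choice $\Gamma=\{(\tau_z,z):z\in\Delta\}$ is the setting of Bordes and Gneyou. The choice $\Gamma=\{\infty\}\times\Delta$ concerns $r_j$, and $\Gamma=[0,\infty]\times\Delta$ gives (1.1). We turn to the bias.

**Lemma 3.5** *Assume A1, A3 and A6, with $K$ compactly supported. Then A2 and (3.1) hold. For small $h$, uniformly in $t\in[0,\infty]$ and $z\in\Delta$,*
$$\Big|r_h(t|z)-\int r(t|u)\,\pi_{z,h}(du)\Big|\lesssim h^{\alpha_0+\alpha_1}.$$

**Proof.** All the laws are atomless, so $R_u=\exp(-\Lambda_u^0-\Lambda_u)$. By A6, the set $\{R_u>0\}=[0,\tau)$ is the same for all $u\in\mathcal U$.

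If all hazard ratios between $u$ and $u'$ are at most $1+\omega$, then $dP_u^k\ge(1+\omega)^{-1}R_{u'}^\omega\,dP_{u'}^k$ for $0\le k\le m$. These minorants have total mass $(1+\omega)^{-2}$. Hence $\|P_u-P_{u'}\|\lesssim\omega$, which gives A2.

Let $P=P_{z,h}$. The hazards of $P$ are averages of those of the $P_u$, with weights proportional to $R_u\,\pi_{z,h}(du)$. So, for $u=z$ or $u$ in the kernel window,
$$(1+\omega_k)^{-1}\Lambda_u^k\le\Lambda_P^k\le(1+\omega_k)\Lambda_u^k,\qquad\omega_k=O(h^{\alpha_{k\wedge1}}).$$
Let $\omega=\max_k\omega_k$. Since $h^{p\omega}\to1$, on $\{R_P\ge h^p\}$ and for small $h$ we have
$$R_z\ge R_P^{1+\omega}\ge R_P/2,\qquad G_P\ge G_zR_z^\omega\ge G_z/2.$$
Thus $T_P(h^p,\gamma)\le8T_z(0,\gamma)$. By (2.3), $T_z(0,\gamma)\le\gamma x^{-2}+2\chi(x)$ for every $x\in(0,1]$. This proves (3.1).

For $a<\tau$, apply Lemma 3.1(i) with $Q=P_u$ and integrate over $u$. Then subtract $\int P_u\mathcal I_P^a[e_P/G_P]\,\pi_{z,h}(du)$, which is zero. The quantity to be bounded is at most
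$$\int\Big\{2\omega_1\int_0^a\Big|1-\frac{G_u}{G_P}\Big|S_u\,d\Lambda_u+2S_u(a)\Big\}\pi_{z,h}(du).$$
Here $|1-G_u/G_P|\le G_u^{-\omega_0}-1\le\omega_0/G_u$. Also $S_u(a)\to0$ as $a\uparrow\tau$, since $\bar G(X|u)>0$ a.s. The limit is at most $2\omega_0\omega_1\chi(1)$. $\square$

**Theorem 3.2** *Assume A1, A3, A4, $\int xK(x)dx=0$ and $\int|x|^2K(x)dx<\infty$. Suppose that one of the following holds.*

*(a) A5(a) holds and $\psi$ has bounded variation. The functions $f(z)$ and $f(z)P_z(Y\le t,\xi=k)$ have second derivatives bounded on $\mathcal U$, uniformly in $t$ and $k$.*

*(b) A6 holds with $\alpha_0=\alpha_1=1$, $K$ has compact support and $h_n''\le n^{-c}$. The functions $f$ and $\nabla r(t|\cdot)$ are Lipschitz on $\mathcal U$, uniformly in the values of $t$ occurring in $\Gamma$.*

*Then, almost surely and uniformly in $h\in\mathcal H_n$,*
$$\sup_{(t,z)\in\Gamma}|\hat r_{n,h}(t|z)-r(t|z)|\le(\bar s+o(1))\Big(\frac{2\log h^{-d}}{nh^d}\Big)^{1/2}+O(h^2).$$
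*Equality holds under the conditions of (3.9).*

**Proof.** In case (a), A2 follows from (3.2). Taylor's formula and (3.2) give $\|P_{z,h}-P_z\|=O(h^2)$. Lemma 3.1(i) with $a=t$ then gives $r_h-r=O(h^2)$ on $\Gamma$.

In case (b), Taylor's formula gives $\int r(t|u)\pi_{z,h}(du)=r(t|z)+O(h^2)$, and Lemma 3.5 applies.

In both cases Lemmas 3.3(i) and 3.4 give the inequality, and (3.9) gives the equality. $\square$

Bordes and Gneyou state their bias term as $O(h^{2d})$. For $d\ge2$ it has to be read as $O(h^2)$. Indeed, suppose there is no censoring before $t$, $f$ is constant near $\Delta$, and $r(t|\cdot)$ is a strictly convex quadratic there. Then $r_h-r$ has exact order $h^2$. At $h=n^{-1/(5d)}$ this dominates both $\varepsilon$ and $h^{2d}$.

## 4 Exact minimax constant

For $0<\beta\le1$, let $\Sigma(\beta,L)$ be the set of functions on $\mathbb R^d$ with $|g(x)-g(y)|\le L|x-y|^\beta$. For $1<\beta\le2$, require instead $|\nabla g(x)-\nabla g(y)|\le L|x-y|^{\beta-1}$. Put
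$$\Theta_\beta=\sup\{g(0):g\in\Sigma(\beta,1),\ \|g\|_2\le1\}.$$
For uncensored models, the link between this extremal problem and the uniform risk is due to Korostelev (1993) and Donoho (1994); see also Korostelev and Nussbaum (1999) and Bertin (2004). We borrow their optimal recovery argument and their prior of bumps with random signs.

Fix $\psi$, and fix $f,\Delta,\mathcal U$ satisfying A1. Fix also $A,\chi,L,\bar\sigma>0$ and exponents with $\alpha_1<\beta\le\alpha_0+\alpha_1$. Let $\mathcal M$ be the set of models such that:

* A6 holds with these constants;
* $r_j$ agrees on $\mathcal U$ with a member of $\Sigma(\beta,L)$;
* $\sigma(\infty,\cdot)\le\bar\sigma$ on $\mathcal U$.

Call $\bar\sigma$ *attainable* if it is a limit from below of values $\sigma(\infty)<\bar\sigma$ of models in which $(X,\eta,C)$ is independent of $Z$ and A6 holds with $\chi/2$. This excludes a bound $\bar\sigma$ made redundant by the other constraints. Put $v=\bar\sigma^2/\min_\Delta f$ and
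$$\varphi_n=\Big(\frac{\log n}n\Big)^{\frac\beta{2\beta+d}},\qquad c^*=\Theta_\beta L^{\frac d{2\beta+d}}\Big(\frac{2dv}{2\beta+d}\Big)^{\frac\beta{2\beta+d}}.$$

**Theorem 4.1** *With the infimum taken over all estimators,*
$$\lim_{n\to\infty}\ \inf_{\tilde r}\ \sup_{\mathcal M}\ \Pr\Big(\sup_\Delta|\tilde r-r_j|>c\,\varphi_n\Big)=\begin{cases}0&\text{if }c>c^*,\\1&\text{if }c<c^*\text{ and }\bar\sigma\text{ is attainable.}\end{cases}$$

**Proof.** For a number $v'$ close to $v$, define $h$ by
$$L^2h^{2\beta+d}=\frac{2dv'\log n}{(2\beta+d)n}.\tag{4.1}$$
When $v'=v$, we have $\Theta_\beta Lh^\beta=c^*\varphi_n$.

*A discrete extremal problem.* For each $\theta>0$ there is an integer $R$ with the following property. Take $N\ge R$, any grid of cubes $E$ of side $1/N$, and any probability measures $\pi_E$ on these cubes. Then, for $g\in\Sigma(\beta,1)$,
$$N^{-d}\sum_{E\cap[-R,R]^d\ne\emptyset}(\pi_Eg)^2\le1\quad\Longrightarrow\quad|g(0)|\le\Theta_\beta+\theta.\tag{4.2}$$

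Otherwise there are counterexamples with $R,N\to\infty$. Each $g$ is within $|x|^\beta$ of its Taylor polynomial at $0$, which is constant if $\beta\le1$ and affine otherwise. The cubes in $[-1,1]^d$ therefore bound the coefficients of this polynomial. By Arzelà–Ascoli, a subsequence converges locally uniformly to some $g\in\Sigma(\beta,1)$ with $\|g\|_2\le1$ and $|g(0)|\ge\Theta_\beta+\theta$. This is a contradiction.

The same Taylor argument shows that $\Theta_\beta<\infty$. It also shows that any $g\in\Sigma(\beta,1)$ with $\|g\|_2\le1$ is bounded, and has bounded gradient if $\beta>1$.

*Upper bound.* Take $v'>v$. Fix $\theta$, then $R$, then a large $N$. Partition $\mathbb R^d$ into cubes $E$ of side $b=h/N$. Let $\hat r_E$ be the estimator $\hat r_{n,b}(\infty|\cdot)$ at the centre of $E$, with the uniform kernel on the unit cube. Let $\pi_E$ and $\hat\pi_E$ be the true and empirical laws of $Z$ given $Z\in E$.

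For $z\in\Delta$, let $\mathcal E(z)$ be the set of cubes meeting $z+[-Rh,Rh]^d$. Define
$$\mathcal C=\Big\{g\in\Sigma(\beta,L):\sum_{E\in\mathcal E(z)}(\hat r_E-\hat\pi_Eg)^2\le L^2h^{2\beta}N^d\ \text{ for all }z\in\Delta\Big\}.$$
Let $\tilde r(z)$ be the midpoint of $\{g(z):g\in\mathcal C\}$. Set $\tilde r=0$ if $\mathcal C$ is empty or one of these cubes contains no observation.

For $g_1,g_2\in\mathcal C$, apply (4.2) to $x\mapsto(g_1-g_2)(z+hx)/(2Lh^\beta)$. This shows that $\sup_\Delta|\tilde r-r_j|\le(\Theta_\beta+\theta)Lh^\beta$ whenever $r_j\in\mathcal C$. We prove that this event has probability tending to one, uniformly on $\mathcal M$.

Put $\varepsilon=\varepsilon_n(b)$. The threshold defining $\mathcal C$ is $(v'+o(1))\varepsilon^2$. The probability bounds behind Lemmas 3.2, 3.3(i) and 3.4 involve the model only through $f$, the modulus of continuity in A2, and the bound in (3.1). By the proof of Lemma 3.5, these are common to all of $\mathcal M$. So Lemma 3.4 holds in probability uniformly on $\mathcal M$, on a compact neighbourhood of $\Delta$.

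With $\rho_E$ and $D_E^\gamma$ denoting the quantities at the centre of $E$, write
$$\hat r_E-\hat\pi_Er_j=\rho_ED_E^\gamma+\text{remainder}.$$
The remainder has three parts.

* The bias of Lemma 3.5 is $O(b^\beta)$. Its Euclidean norm over $\mathcal E(z)$ is $O(R^{d/2}N^{-\beta}\varepsilon)$, an arbitrarily small multiple of $\varepsilon$ for large $N$.
* Once $N$ is fixed, the error of Lemma 3.4 has norm at most an arbitrarily small multiple of $\varepsilon$, for small $\gamma$.
* We have $\max_E|(\hat\pi_E-\pi_E)r_j|=o_P(\varepsilon)$ by Bernstein's inequality, since the oscillation of $r_j$ on $E$ tends to zero uniformly.

For the linear terms, use (3.6). The factors $\mathbb P_n(Z\in E)/\mathbb P(Z\in E)$ tend to one uniformly. For a unit vector $(x_E)_{E\in\mathcal E(z)}$, the centred variable
$$\sum_Ex_E\frac{I(Z\in E)}{\mathbb P(Z\in E)}\big(D_E^\gamma-\mathbb E[D_E^\gamma\mid Z\in E]\big)$$
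is $O(b^{-d})$ and has variance at most $(v+o(1))b^{-d}$. Take $v<v''<v'$. By Bernstein's inequality, its empirical mean exceeds $\sqrt{v''}\varepsilon$ with probability $o(b^d)$.

There are $O(b^{-d})$ distinct sets $\mathcal E(z)$, each of bounded size. A union bound over them, and over a fine finite net of unit vectors, shows that $r_j\in\mathcal C$ with probability tending to one. Let $v'\downarrow v$ and $\theta\downarrow0$.

*Lower bound.* Take $v'<v$. By attainability, we can choose a model $P_*$ free of the covariate, a time $a$ with $R_*(a)>0$, and a ball $\mathcal B\subset\Delta$ such that
$$D=\mathcal I_*^a[e_*/G_*],\qquad\sigma_a^2=P_*D^2,\qquad v_1:=\sigma_a^2/\sup_{\mathcal B}f>v'.$$
Here $t=\infty$. Keep the censoring law, and multiply the $k$th failure hazard on $[0,a]$ by $1+\vartheta e_{*,k}/G_*$. The resulting laws satisfy $dP_\vartheta/dP_*=1+\vartheta D+O(\vartheta^2)$ uniformly. The hazards after $a$ are unchanged, so (3.3) gives
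$$\Phi_\infty(P_\vartheta)-\Phi_\infty(P_*)=\vartheta\sum_k\int_0^a\frac{S_\vartheta e_{*,k}^2}{G_*}\,d\Lambda_*^k.$$
This is a smooth function of $\vartheta$ with derivative $\sigma_a^2$ at zero, so it is locally invertible.

Choose a compactly supported $g\in\Sigma(\beta,1)$ with $\|g\|_2\le1$ and $g(0)>\Theta_\beta-\theta$. To obtain it, multiply a nearly extremal function by a slowly varying smooth cutoff and renormalize. The boundedness noted above makes the change in its Hölder constant arbitrarily small.

Place $M_n\asymp h^{-d}$ bumps $g_i=Lh^\beta g((\cdot-z_i)/h)$ in $\mathcal B$, separated by a large multiple of $h$. Then every sum $\sum_i\pm g_i$ lies in $\Sigma(\beta,L)$. For each choice of signs, define $\vartheta(u)$ by
$$r_j(u)=\Phi_\infty(P_*)+\sum_i\pm g_i(u).$$

These models eventually belong to $\mathcal M$. The $\alpha_1$-Hölder constant of $\vartheta$ is $O(h^{\beta-\alpha_1})$. The density of the conditional law of $(X,\eta)$ with respect to the initial one tends uniformly to one. This gives the bound $\chi$, and gives convergence of $\sigma^2$ by domination.

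Give the signs independent uniform priors and Poissonize the sample. The data in the $i$th window form a Poisson process with intensity $np_+$ or $np_-$, where
$$p_\pm=1\pm g_iD/\sigma_a^2+O(g_i^2)$$
relative to $f(u)du\otimes P_*$. The Hellinger affinity of these two processes is
$$\mathfrak a=\exp\Big\{-\frac n2\int(\sqrt{p_+}-\sqrt{p_-})^2\Big\}\ge M_n^{-v'/v_1-o(1)}.$$

Let $W$ be their log likelihood ratio. The Bayes error for the sign equals $\frac12\mathfrak a\,\tilde{\mathbb E}e^{-|W|/2}$, where $\tilde{\mathbb E}$ refers to the intensity $n\sqrt{p_+p_-}$. We have $\int(p_+-p_-)=0$ and
$$\sqrt{p_+p_-}\,\log(p_+/p_-)=p_+-p_-+O(|g_i|^3).$$
So under $\tilde{\mathbb E}$, $W$ has mean $o(\log n)$ and variance $O(\log n)$. By Jensen's inequality, the Bayes error is at least $M_n^{-v'/v_1-o(1)}$.

The windows are independent. Any rule therefore finds all the signs with probability at most $\exp(-M_n^{1-v'/v_1-o(1)})$. Conditioning on the sample size $n$ multiplies this by $O(\sqrt n)$, so it still tends to zero. An estimator with uniform error below $Lh^\beta g(0)$ would find all the signs. Let $v'\uparrow v$ and $\theta\downarrow0$. $\square$

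## 5 Concluding remarks

For $\beta\le1$, the kernel estimator itself achieves the constant $c^*$. Every $g\in\Sigma(\beta,1)$ satisfies $|g(x)|\ge(g(0)-|x|^\beta)_+$. So the extremal function is $g_0=(\Theta_\beta-|x|^\beta)_+$, and $\|g_0\|_2=1$ gives
$$\Theta_\beta=\Big(\frac{(\beta+d)(2\beta+d)}{2\beta^2V_d}\Big)^{\beta/(2\beta+d)},$$
where $V_d$ is the volume of the unit ball.

**Corollary 5.1** *Let $\beta\le1$ and $\alpha_0+\alpha_1>\beta$. Take $K=g_0/\int g_0$, and define $h$ by (4.1) with $v'=v$. In every model of $\mathcal M$,*
$$\limsup_n\ \varphi_n^{-1}\sup_{z\in\Delta}|\hat r_{n,h}(\infty|z)-r_j(z)|\le c^*\quad a.s.$$

**Proof.** We have $\sqrt v\,\varepsilon_n(h)\sim Lh^\beta$. By Theorem 3.1 and Lemma 3.5, the error is at most $Lh^\beta(\|K\|_2+\int|x|^\beta K+o(1))$. The first two terms in the bracket sum to $\int g_0(g_0+|x|^\beta)/\int g_0=\Theta_\beta$. $\square$

An example shows the role of the tail condition. Let $\psi\equiv1$, and let $X,\eta,C,Z$ be independent. Take $X$ and $C$ exponential with rates $1$ and $\kappa$, and $\mathbb P(\eta=j)=p\in(0,1)$. For $0<\kappa<1$, A6 holds and $\sigma^2(\infty)=p(1-p)/(1-\kappa)$. In particular, for this $\psi$ every $\bar\sigma$ is attainable with a suitable $\chi$.

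In this example take the uniform kernel and $h^d=(\log n)^2/n$, so that Theorem 3.1 applies. The largest observed failure time from cause $j$ with covariate in $\Delta$ is asymptotic to $(\log n)/(1+\kappa)$. If the true $\bar G$ replaced Beran's estimator, this observation alone would contribute $n^{\kappa/(1+\kappa)-o(1)}$ to the supremum. So the whole line result cannot be obtained by the usual comparison with the estimator that knows $\bar G$.

For $\kappa\ge1$ we have $\sigma(\infty)=\infty$, and the lower bound construction of Theorem 4.1 works with $v'$ arbitrarily large. No estimator then has error $O_P(\varphi_n)$ uniformly over the perturbed models. The threshold $\kappa<1$ given by Ying's condition is therefore sharp in this family.

We have not treated unbounded $\psi$, or the exact behaviour of the estimator when $\sigma=\infty$. The estimators attaining $c^*$ use $\beta$, $L$ and $v$, and we make no claim of adaptation.
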